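# Estimating a density at a point under linear constraints with infinite variance

Claude

*Autonomous unpublished manuscript*

**Abstract**

A density with bounded $r$-th derivative is to be estimated at a given point, and the expectations of $m$ functions of the observation are known. If these functions are square-integrable, the information is asymptotically negligible. We determine how valuable it can be if they only have moments of order $p$, with $1\le p<2$. Some fixed choice of the functions improves the exponent of the minimax risk for all large sample sizes $n$ if and only if $p<2m/(m+1)$, and we calculate the best exponent. For $p=2m/(m+1)$ and $m\ge2$, the best possible gain is a factor of order $\log\log n/\log n$. For $p=1$, two suitably chosen constraints give any prescribed rate slower than $1/n$. We also give the thresholds and exponents for estimating derivatives.

## 1 Introduction

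Let $X_1,\dots,X_n$ be independent copies of a random variable $X$ whose density $f$ is bounded and has a bounded and continuous $r$-th derivative. The minimax mean squared error (MSE) for estimating $f(x)$ is then of order $n^{-2r/(2r+1)}$; see Stone (1980). Müller and Wefelmeyer (2014) contrast two kinds of auxiliary information in this problem. A *pointwise* constraint on the derivatives of $f$ at $x$ can lower the asymptotic MSE of a kernel estimator. A *linear* constraint $E[g(X)]=0$ cannot, because it only yields a correction of order $n^{-1/2}$.

The second statement relies on $g(X)$ having a finite variance, whereas the constraint makes sense as soon as $g(X)$ is integrable. Take $r=2$ and suppose that we know $a=E|X-x|^{-3/4}$. For a bandwidth $b\to0$, the estimator

$$\frac1{8b^{1/4}}\Big(a-\frac1n\sum_{i=1}^n|X_i-x|^{-3/4}\,\mathbf 1(|X_i-x|>b)\Big)\tag{1}$$

has bias $f''(x)b^2/18+o(b^2)$ and variance $(f(x)/16+o(1))/(nb)$. Compared with the box kernel on $[x-b,x+b]$, the leading bias term is divided by three and the leading variance term by eight. This suggests our question. *Can finitely many linear constraints change the rate at which $f(x)$ can be estimated, and by how much?*

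The answer depends on the number $m$ of constraints and on the order $p\in[1,2)$ of the moment of $g(X)$ that is required to be finite. The function $g$ must not depend on $n$.

- If $p>2m/(m+1)$, no $g$ makes the minimax MSE $o(n^{-2r/(2r+1)})$.
- If $p=2m/(m+1)$ and $m\ge2$, the best rate is $n^{-2r/(2r+1)}\log\log n/\log n$.
- If $1<p<2m/(m+1)$, some $g$ gives the rate $n^{-2r/(2r+d_*)}$, and no $g$ gives a better exponent. Here
$$d_*=m\Big(\frac2p-1\Big)^{1/m}\Big(\frac{2-2/p}{m-1}\Big)^{1-1/m}<1.$$
- If $p=1$, one constraint can divide the usual rate by $\log^2n$ but by no higher power of $\log n$. Two constraints can give any prescribed rate slower than $1/n$.

These are the cases $j=0$ of Theorems 1 and 2, which concern estimation of $f^{(j)}(x)$. The lower bounds hold for every $g$ with the given moment. The functions that attain them are tailored to the point $x$ and to $r$, and the constraints must hold exactly. The results thus describe the most that linear constraints can achieve, not what a typical constraint achieves.

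The gain arises as follows. Suppose we know the expectation of a mixture of kernels with different bandwidths. As in (1), we estimate the contribution of the wide kernels and subtract it. This gives an estimator with the bias of the narrow kernels and the variance of the wide ones. As $n$ grows, narrow kernels must be moved to the estimated part, and the advantage is lost for a while. Several constraints can take turns in bridging these periods. The main work is to show that no other arrangement does better.

Efficient use of square-integrable linear constraints goes back to Levit (1975). The closest results on density estimation are those of Chen (1997), Zhang (1998) and Oryshchenko and Smith (2019). They assume at least second moments and find that the variance of a kernel estimator is reduced by a term of order $1/n$. We know of no earlier results on the rates that are possible without second moments.

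Our lower bounds start from the two-point method, in the form used by Donoho and Liu (1991). Ivanov and Kalton (2002) study a related analytic question, the effect of one linear constraint on a scale of interpolation spaces. The difference between one and two constraints resembles an observation of Khintchine (1926) in Diophantine approximation: nontrivial singular pairs exist, but singular irrational numbers do not. Our exponent $d_*$ is analogous to the optimal relation between ordinary and uniform Diophantine exponents of Marnat and Moshchevitin (2020), whose proof also works with determinants. We use no results from these last three papers.

Section 2 introduces the estimators and states the results. Section 3 proves them.

## 2 Results

Fix a point $x$, integers $0\le j<r$ and a constant $L$. Let $\mathcal F$ be the set of $r$ times continuously differentiable densities on the real line with $\|f\|_\infty\le L$ and $\|f^{(r)}\|_\infty\le L$. Fix $f_0\in\mathcal F$ for which both inequalities are strict and $f_0(x)>0$. We consider constraints that are satisfied by $f_0$. This excludes constraints that merely force $f$ to the boundary of $\mathcal F$.

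For $m\ge1$ and $1\le p<2$, let $\mathcal G_{m,p}$ be the set of measurable $g:\mathbb R\to\mathbb R^m$ with $\int|g|^pf_0<\infty$ and $\int gf_0=0$. The constrained model and its minimax risk are

$$\mathcal F_g=\Big\{f\in\mathcal F:\int|g|^pf<\infty,\ \int gf=0\Big\},\qquad R_n(g)=\inf_{\hat\vartheta}\sup_{f\in\mathcal F_g}E_f\big(\hat\vartheta-f^{(j)}(x)\big)^2 ,$$

where the infimum extends over all estimators. Set

$$\rho=\frac{2(r-j)}{2j+1},\qquad\beta=\frac{2-p}{(2j+1)p},\qquad\alpha=1-\beta,\qquad v_n(d)=n^{-\rho/(\rho+d)}.$$

Then $v_n(1)=n^{-2(r-j)/(2r+1)}$ is the unconstrained rate and $v_n(0)=1/n$ is the parametric rate. We have $0<\beta\le1$, with $\beta=1$ only for $j=0$ and $p=1$. The letter $C$ denotes positive constants that may change from line to line.

Choose a bounded measurable $K$ that vanishes outside $[-1,1]$ and satisfies $\int y^iK(y)\,dy=j!\,\mathbf 1(i=j)$ for $i=0,\dots,r-1$. We index bandwidths by a *level* $t\ge0$ and write

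$$b_t=e^{-t/(2j+1)},\qquad K_t(y)=b_t^{-j-1}K\big((y-x)/b_t\big).$$

For a measure $\mu$ on $[0,\infty)$ with $\int e^{\alpha t/2}\mu(dt)<\infty$ put

$$G_\mu=\int K_t\,\mu(dt),\qquad a_\mu=\int G_\mu f_0,\qquad g_\mu=G_\mu-a_\mu,\qquad W(s)=\mu[s,\infty).$$

If $W(s)>0$, the analogue of (1) is

$$\hat\vartheta_{\mu,s}=\frac1{W(s)}\Big(a_\mu-\frac1n\sum_{i=1}^n\int_{[0,s)}K_t(X_i)\,\mu(dt)\Big).$$

**Lemma 1.** *The function $g_\mu$ belongs to $\mathcal G_{1,p}$. For $f\in\mathcal F_{g_\mu}$ the root MSE of $\hat\vartheta_{\mu,s}$ is at most*

$$\frac C{W(s)}\Big(n^{-1/2}\int_{[0,s)}e^{t/2}\mu(dt)+\int_{[s,\infty)}e^{-\rho t/2}\mu(dt)\Big),$$

*where $C$ does not depend on $f$, $\mu$, $s$ or $n$.*

We first ask what can be gained along a subsequence of sample sizes. Here the number of constraints plays no role.

**Proposition 1.** *For every $m$ and every $g\in\mathcal G_{m,p}$ we have $R_n(g)/v_n(\alpha)\to\infty$. For every sequence $A_n\to\infty$ there is a $g\in\mathcal G_{1,p}$ with $R_n(g)\le A_nv_n(\alpha)$ for infinitely many $n$.*

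Our main result concerns rates that hold for all sample sizes. They are governed by the product $m\beta$.

**Theorem 1.** *Let $1\le p<2$ and $(j,p)\ne(0,1)$.*

(a) *If $m\beta<1$, then no $g\in\mathcal G_{m,p}$ satisfies $R_n(g)=o(v_n(1))$.*

(b) *If $m\beta=1$, then some $g\in\mathcal G_{m,p}$ satisfies*

$$R_n(g)=O\Big(v_n(1)\,\frac{\log\log n}{\log n}\Big),$$

*and no $g\in\mathcal G_{m,p}$ satisfies this with $o$ in place of $O$.*

(c) *If $m\beta>1$, then*

$$d_*=\min_{q\ge1}\big(\alpha q+\beta q^{1-m}\big)=m\beta^{1/m}\Big(\frac\alpha{m-1}\Big)^{1-1/m}$$

*lies in $(\alpha,1)$. Some $g\in\mathcal G_{m,p}$ satisfies $R_n(g)=O(v_n(d_*))$, and no $g\in\mathcal G_{m,p}$ satisfies $R_n(g)=O(v_n(d))$ with $0\le d<d_*$.*

The case left out is that of estimating the density itself under constraints that are merely integrable.

**Theorem 2.** *Let $j=0$ and $p=1$.*

(a) *Let $\varepsilon_n$ be positive and nonincreasing with $\log\varepsilon_n=o(\log n)$. There is a $g\in\mathcal G_{1,1}$ with $R_n(g)=O(\varepsilon_n^2\,n^{-2r/(2r+1)})$ if and only if $\sum\varepsilon_n/n=\infty$.*

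(b) *Let $m\ge2$. For every sequence $A_n\to\infty$ there is a $g\in\mathcal G_{m,1}$ with $R_n(g)=O(A_n/n)$. However, $nR_n(g)\to\infty$ for every $g\in\mathcal G_{m,1}$.*

**Example 1. (One constraint; $j=0$, $r=2$.)** Suppose we know $a=E[G(X-x)]$ for $G(y)=\mathbf 1(|y|\le1/2)/(|y|\log^2|y|)$. Since $\int_{-b}^bG=2/\log(1/b)$, we estimate $f(x)$ by

$$\frac{\log(1/b)}2\Big(a-\frac1n\sum_{i=1}^nG(X_i-x)\,\mathbf 1(|X_i-x|>b)\Big).$$

The bias is $O(b^2/|\log b|)$ and the variance is $O(1/(nb\log^2b))$. For $b=n^{-1/5}$ the MSE is $O(n^{-4/5}/\log^2n)$. By Theorem 2(a), no single constraint yields a higher power of the logarithm. □

**Example 2. (Two constraints; $j=0$, $r=2$.)** The threshold is $p=4/3$, where the best rate is $n^{-4/5}\log\log n/\log n$. For $1<p<4/3$ we have $d_*=2(\alpha\beta)^{1/2}$. For instance, $p=10/9$ gives $d_*=4/5$ and the rate $n^{-5/6}$. □

**Example 3. (Derivatives; $j\ge1$, $p=1$.)** Here $\beta=1/(2j+1)$. With $2j$ constraints the risk is never $o(v_n(1))$. With $2j+1$ constraints the best gain is the factor $\log\log n/\log n$. It takes $2j+2$ constraints to improve the exponent. □

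**Remark 1. (The exponent.)** Part (c) of Theorem 1 identifies the best exponent but does not exclude a further gain by a factor $n^{-o(1)}$. As $m\to\infty$, the number $d_*$ decreases to $\alpha$. With many constraints, the exponent of Proposition 1 is therefore nearly attainable at all sample sizes. □

## 3 Proofs

We may take $x=0$.

**Proof of Lemma 1.** We have $\|K_t\|_p=Ce^{\alpha t/2}$ and $\|K_t\|_2=Ce^{t/2}$. A Taylor expansion gives $|\int K_tf-f^{(j)}(0)|\le Ce^{-\rho t/2}$ for $f\in\mathcal F$. By the Minkowski inequality $\|G_\mu\|_p<\infty$, so $g_\mu\in\mathcal G_{1,p}$. For $f\in\mathcal F_{g_\mu}$, Fubini's theorem gives $a_\mu=\int(\int K_tf)\,\mu(dt)$. Hence

$$E_f\hat\vartheta_{\mu,s}=\frac1{W(s)}\int_{[s,\infty)}\Big(\int K_tf\Big)\mu(dt),$$

and the second term of the asserted bound controls the bias. The first term controls the standard deviation, by $f\le L$ and the Minkowski inequality. □

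Two consequences of Lemma 1 will be used. For the first, take levels $t_k\ge0$, $k\ge k_0\ge1$, that increase strictly to infinity. For $l=1,\dots,m$ let $\mu_l$ have mass $e^{-\alpha t_k/2-k}$ at each $t_k$ with $k\equiv l\pmod m$. Set $g=(g_{\mu_1},\dots,g_{\mu_m})^\top\in\mathcal G_{m,p}$. Apply Lemma 1 to $\mu_l$ with $l\equiv k$ and $s=t_k$. We have $W(s)\ge e^{-\alpha t_k/2-k}$, and the first integral is at most $\sum_{i\le k-m}e^{\beta t_i/2-i}\le e^{\beta t_{k-m}/2}$. Therefore

$$R_n(g)\le C\big(n^{-1}e^{\alpha t_k+\beta t_{k-m}+2k}+e^{-\rho t_k}\big),\qquad k\ge k_0+m,\tag{2}$$

with $C$ not depending on the levels.

For the second, put $\Omega(z)=\min(e^{z/2},e^{-\rho z/2})$. If $g_\mu$ is a component of $g$, Lemma 1 gives

$$\Big(\frac{R_n(g)}{v_n(1)}\Big)^{1/2}\le\frac C{W(s)}\int\Omega(t-s)\,\mu(dt),\qquad s=\frac{\log n}{1+\rho}.\tag{3}$$

We now prepare the lower bounds. Fix $g\in\mathcal G_{m,p}$ and write $R_n=R_n(g)$. Constants may depend on $g$. Choose $I=[-h,h]$ on which $f_0\ge f_0(0)/2$. The components of $g$ lie in $L_p(I)$. Choose $\bar g_1,\dots,\bar g_m\in L_p(I)$ such that $1,\bar g_1,\dots,\bar g_m$ are linearly independent and their span contains these components. Let $\mathcal U$ be the space of infinitely differentiable $u$ with support in $I$ and $\int u=0$. Set $\Gamma u=\int\bar gu\in\mathbb R^m$. Then $\Gamma u=0$ implies $\int gu=0$.

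**Lemma 2.** *If $u\in\mathcal U$ and $\Gamma u=0$, then*

$$u^{(j)}(0)^2\le CR_n\big(n\|u\|_2^2+\|u^{(r)}\|_\infty^2\big).$$

**Proof.** Let $u\neq0$, write $N^2$ for the last factor, and set $f_1=f_0+\kappa u/N$. We have $\|u\|_\infty\le(2h)^r\|u^{(r)}\|_\infty$. Hence for a small $\kappa>0$, not depending on $u$ or $n$, we get $f_1\in\mathcal F_g$ and $\int_I(f_1-f_0)^2/f_0\le1/n$. The likelihood ratio of the sample then has variance at most $(1+1/n)^n-1<2$ under $f_0$. If an estimator has MSE at most $R$ under $f_0$ and $f_1$, its two expectations differ by at most $(2R)^{1/2}$ by the Cauchy inequality. Thus $\kappa|u^{(j)}(0)|/N\le4R^{1/2}$. □

The map $u\mapsto(u^{(j)}(0),\Gamma u)$ takes $\mathcal U$ onto $\mathbb R^{m+1}$. Otherwise a nontrivial linear combination of $\bar g_1,\dots,\bar g_m$ and the $j$-th derivative of the Dirac measure would be a constant distribution on $(-h,h)$. The Dirac term would have to vanish because $\bar g$ is integrable, and this contradicts linear independence. So we can choose $\chi=(\chi_1,\dots,\chi_m)^\top$ with $\chi_i\in\mathcal U$, $\chi_i^{(j)}(0)=0$ and $\Gamma\chi_i$ the $i$-th unit vector.

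Also choose $\psi\in\mathcal U$ with $\psi^{(j)}(0)=1$. Set $\psi_t(y)=b_t^j\psi(y/b_t)$ and $\gamma_t=\Gamma\psi_t$. Then

$$\psi_t^{(j)}(0)=1,\qquad\|\psi_t\|_2\le Ce^{-t/2},\qquad\|\psi_t^{(r)}\|_\infty\le Ce^{\rho t/2},\qquad|\gamma_t|=o(e^{-\alpha t/2}).\tag{4}$$

The last relation follows from the Hölder inequality, since $\psi_t$ vanishes outside the shrinking interval $b_tI$.

For integers $t\ge0$ define

$$\varphi_t=e^{t/2}(\psi_t-\psi_{t+1}),\qquad\zeta_t=\Gamma\varphi_t,\qquad B_t=\mathrm{Id}+\sum_{s=0}^t\zeta_s\zeta_s^\top,\qquad|y|_t^2=y^\top B_t^{-1}y,$$

and

$$\eta_t=e^{-t/2}/|\gamma_t|_t\in(0,\infty],\qquad Q_t=|\gamma_t|_t^2\det B_t,\qquad n_t=\lceil e^{(1+\rho)t}\rceil.$$

By (4), the eigenvalues of $B_t$ are at most $Ce^{\beta t}$. Its smallest eigenvalue therefore satisfies

$$\lambda_{\min}(B_t)\ge C^{-1}e^{-(m-1)\beta t}\det B_t.\tag{5}$$

Together with (4) this gives

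$$Q_t=o\big(e^{(m\beta-1)t}\big).\tag{6}$$

The next lemma shows that a small risk prevents $Q_t$ from decreasing quickly.

**Lemma 3.** *We have*

$$\min(1,\eta_t^2)\le CR_{n_t}/v_{n_t}(1).\tag{7}$$

*If $\eta_{t-1}<1$, then $\gamma_t\ne0$, and there is a $\xi_t\ge0$ such that*

$$Q_t\ge e^{\xi_t}(1-\eta_{t-1})^2Q_{t-1}\tag{8}$$

*and, for all $c\in\mathbb R^m$,*

$$(c^\top B_tc)^{1/2}\le e^{\xi_t/2}\Big((c^\top B_{t-1}c)^{1/2}+e^{t/2}\eta_t|c^\top\gamma_t|\Big).\tag{9}$$

**Proof.** With $w=B_t^{-1}\gamma_t$ set

$$u=\psi_t-w^\top\chi-\sum_{s=0}^t(w^\top\zeta_s)\varphi_s.$$

Then $\Gamma u=\gamma_t-B_tw=0$ and $u^{(j)}(0)=1$. The squared coefficients of the $\chi_i$ and $\varphi_s$ add up to $w^\top B_tw=e^{-t}\eta_t^{-2}$. Since $|\varphi_s|\le Cb_s^{-1/2}\mathbf 1_{b_sI}$, we have $|\int\varphi_s\varphi_{s'}|\le Ce^{-|s-s'|/(4j+2)}$. The Gram matrix of the $\varphi_s$ thus has bounded absolute row sums, and hence bounded norm. Also $\|\varphi_s^{(r)}\|_\infty\le Ce^{(1+\rho)s/2}$. It follows that

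$$\|u\|_2^2\le Ce^{-t}(1+\eta_t^{-2}),\qquad\|u^{(r)}\|_\infty^2\le Ce^{\rho t}(1+\eta_t^{-2}).$$

Lemma 2 with $n=n_t$ gives (7).

Now let $\eta_{t-1}<1$. Since $B_{t-1}\ge\zeta_{t-1}\zeta_{t-1}^\top$, we have $|\zeta_{t-1}|_{t-1}\le1$, and so

$$|\gamma_t|_{t-1}\ge(1-\eta_{t-1})|\gamma_{t-1}|_{t-1}>0.\tag{10}$$

Write $\zeta_t=\lambda\gamma_t+z$ with $z^\top B_{t-1}^{-1}\gamma_t=0$. Put $A=|\gamma_t|_{t-1}^2$ and $e^{\xi_t}=1+|z|_{t-1}^2$. The formulas for a rank-one update give

$$\frac{\det B_t}{\det B_{t-1}}=e^{\xi_t}+\lambda^2A,\qquad|\gamma_t|_t^2=A-\frac{\lambda^2A^2}{e^{\xi_t}+\lambda^2A}=\frac{Ae^{\xi_t}}{e^{\xi_t}+\lambda^2A}.$$

Hence $Q_t=e^{\xi_t}A\det B_{t-1}$, and (8) follows from (10). The second formula also shows that $|\lambda|\le e^{\xi_t/2}e^{t/2}\eta_t$. Finally,

$$(c^\top B_tc)^{1/2}\le\big(c^\top B_{t-1}c+(c^\top z)^2\big)^{1/2}+|\lambda|\,|c^\top\gamma_t|$$

and $(c^\top z)^2\le|z|_{t-1}^2\,c^\top B_{t-1}c$. This proves (9). □

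**Proof of Proposition 1.** The function $u=\psi_t-\gamma_t^\top\chi$ satisfies $\Gamma u=0$ and $u^{(j)}(0)=1$. By (4) and $\alpha<1$, we have $\|u\|_2^2=o(e^{-\alpha t})$ and $\|u^{(r)}\|_\infty^2\le Ce^{\rho t}$. Fix $\varepsilon>0$ and define $t$ by $e^{(\rho+\alpha)t}=\varepsilon n$. Lemma 2 gives

$$\liminf R_n/v_n(\alpha)\ge C^{-1}\varepsilon^{-\rho/(\rho+\alpha)},$$

with $C$ not depending on $\varepsilon$. Let $\varepsilon\to0$.

For the second assertion use (2) with $m=1$ and $t_k=(\log N_k)/(\rho+\alpha)$, where the $N_k$ are integers. At $n=N_k$ the bound is $C(e^{\beta t_{k-1}+2k}+1)v_n(\alpha)$. Given $N_{k-1}$, choose $N_k>N_{k-1}$ so large that this is at most $A_nv_n(\alpha)$. □

**Proof of Theorem 1(a).** If $R_n=o(v_n(1))$, then $\eta_t\to0$ by (7). Hence $\liminf t^{-1}\log Q_t\ge0$ by (8). This contradicts (6). □

**Proof of Theorem 1(b).** Here $m\ge2$ and $\alpha=(m-1)\beta>0$.

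*Upper bound.* Put $t_k=k^2\log k$ and $M=3+1/\rho+m/2$. For $k\ge4M/\alpha$ define a measure $\nu_k$ on $[0,t_k]$ by

$$\nu_k[t,\infty)=k^{-2}\exp\big(-\alpha t_k/2+M(t_k-t)/k\big),\qquad0\le t\le t_k.$$

It has an atom at $t_k$ and the density $(M/k)\nu_k[t,\infty)$ below $t_k$. Since $M/k\le\alpha/4$,

$$\int e^{\alpha t/2}\nu_k(dt)\le2k^{-2},\qquad\int e^{t/2}\nu_k(dt)\le2k^{-2}e^{\beta t_k/2}.\tag{11}$$

Let $\mu_l$ be the sum of the $\nu_k$ with $k\equiv l\pmod m$. By (11) and Lemma 1, $g=(g_{\mu_1},\dots,g_{\mu_m})^\top$ lies in $\mathcal G_{m,p}$.

Set $t_k'=t_k-(2/\rho)\log k$. For large $n$ and $s=(\log n)/(1+\rho)$, choose $k$ with $t'_{k-1}<s\le t'_k$. We bound the right side of (3) for $\mu=\mu_l$ with $l\equiv k$.

For $i\ge k$ the density of $\nu_i$ at $t$ is at most $(M/k)e^{(s-t)_+/4}\nu_i[s,\infty)$, and at the atom we have $\Omega(t_i-s)\le1/k$. Therefore

$$\int\Omega(t-s)\,\nu_i(dt)\le Ck^{-1}\nu_i[s,\infty).$$

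Together these terms contribute at most $C/k$ to (3).

By (11) and $W(s)\ge\nu_k[s,\infty)$, the terms with $i\le k-m$ contribute at most

$$Ck^2\exp\big((\alpha t_k+\beta t_{k-m}-s)/2-M(t_k-s)/k\big).$$

This is decreasing in $s$, so we may replace $s$ by $t'_{k-1}$. We have $t_k-t_{k-1}\ge k\log k$. Since $\alpha k+\beta(k-m)=k-1$, a Taylor expansion at $k-1$ gives $\alpha t_k+\beta t_{k-m}-t_{k-1}\le m\log k$ for large $k$. The contribution is thus at most $Ck^{2+1/\rho+m/2-M}=C/k$.

We obtain $R_n(g)\le Cv_n(1)/k^2$, and $k^2$ is of order $\log n/\log\log n$.

*Lower bound.* Suppose $R_n=o(v_n(1)\log\log n/\log n)$. By (7), $\eta_t^2=o(t^{-1}\log t)$. Iterating (8) from a large fixed $t_0$ gives

$$\log Q_t\ge\sum_{t_0<i\le t}\xi_i-o\big((t\log t)^{1/2}\big),$$

while $Q_t$ is bounded by (6). Hence for large integers $T$ there are numbers $H=H_T\to\infty$ with $H^2=o(T\log T)$ such that

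$$\sum_{T<t\le2T}\xi_t\le H,\qquad Q_t\ge e^{-H}\quad\text{for }T\le t\le2T.$$

Put $\ell=\lceil2H/\alpha\rceil$. The interval $(T,2T]$ contains at least $T/(2\ell)$ disjoint blocks of $\ell$ consecutive integers. For large $T$ one of them, say $(s,s+\ell]$, satisfies

$$\sum_{s<t\le s+\ell}\xi_t\le2\ell H/T\le\tfrac12\log T.\tag{12}$$

We show that $\gamma_t$ decreases too slowly on this block. Set $c=B_s^{-1}\gamma_s$ and

$$\delta_t=e^{-t/2}(c^\top B_tc)^{1/2}/|c^\top\gamma_t|.$$

Then $\delta_s=\eta_s$. From $(c^\top\zeta_t)^2\le c^\top B_tc$ we get

$$|c^\top\gamma_{t+1}|\ge(1-\delta_t)|c^\top\gamma_t|.\tag{13}$$

If $\delta_{t-1}\le1/10$, then (9) and (13) give

$$\delta_t\le e^{\xi_t/2}\Big(\frac{e^{-1/2}\delta_{t-1}}{1-\delta_{t-1}}+\eta_t\Big)\le e^{\xi_t/2}\Big(\frac34\delta_{t-1}+\eta_t\Big).$$

For large $T$ we have $\eta_t\le\bar\eta=(T^{-1}\log T)^{1/2}$ on $[T,2T]$, and $4\bar\eta T^{1/4}\le1/10$. Induction and (12) now yield

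$$\delta_t\le4\bar\eta\exp\Big(\frac12\sum_{s<i\le t}\xi_i\Big)\le4\bar\eta T^{1/4}=o(1),\qquad s\le t\le s+\ell.$$

By (13), $(c^\top\gamma_{s+\ell})^2\ge e^{-o(\ell)}(c^\top\gamma_s)^2$. We have $c^\top\gamma_s=c^\top B_sc=|\gamma_s|_s^2$. Hence (5) and $(m-1)\beta=\alpha$ imply

$$(c^\top\gamma_s)^2/|c|^2\ge|\gamma_s|_s^2\,\lambda_{\min}(B_s)\ge C^{-1}e^{-\alpha s}Q_s.$$

It follows that $|\gamma_{s+\ell}|^2\ge C^{-1}e^{-\alpha s-H-o(\ell)}$. Comparison with (4) gives $\alpha\ell\le H+o(\ell)$. This contradicts $\alpha\ell\ge2H$. □

**Proof of Theorem 1(c).** Here $m\ge2$ and $\alpha>0$. The strictly convex function $\alpha q+\beta q^{1-m}$ equals one at $q=1$. It is minimal at $q=((m-1)\beta/\alpha)^{1/m}>1$. This gives the formula for $d_*$ and shows that $\alpha<d_*<1$.

*Upper bound.* With this $q$, take $t_k=q^k-2k/(1-d_*)$ for large $k$. Then

$$\alpha t_k+\beta t_{k-m}+2k=d_*t_{k-1}+O(1).$$

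For $e^{(\rho+d_*)t_{k-1}}\le n<e^{(\rho+d_*)t_k}$, both terms in (2) are $O(v_n(d_*))$.

*Lower bound.* We have $v_n(d)=o(v_n(d'))$ for $d<d'$. It therefore suffices to assume $R_n=o(v_n(d))$ for some $d\in(0,1)$ and to deduce $d\ge d_*$.

Assign the level $t$ to $\psi_t$ and the level $0$ to each $\chi_i$. Call $m$ of these functions $u_1,\dots,u_m$, with levels $l_1,\dots,l_m$, a *basis* if $\Gamma u_1,\dots,\Gamma u_m$ are linearly independent. By (4) and the Hadamard inequality, the quantity $D=-2\log|\det(\Gamma u_1,\dots,\Gamma u_m)|$ satisfies

$$D\ge\alpha(l_1+\dots+l_m)-C.\tag{14}$$

Let $t$ exceed all levels of a basis, and write $\gamma_t=\sum c_i\Gamma u_i$. We claim that for $t$ beyond a bound that does not depend on the basis, there is an $i$ with

$$c_i^2\ge(2m)^{-2}e^{-(dt-l_i)_+}.\tag{15}$$

If there is none, then $u=\psi_t-\sum c_iu_i$ satisfies

$$\Gamma u=0,\qquad u^{(j)}(0)\ge1/2,\qquad\|u\|_2^2\le Ce^{-dt},\qquad\|u^{(r)}\|_\infty^2\le Ce^{\rho t}.$$

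Lemma 2 with $n=\lceil e^{(\rho+d)t}\rceil$ then gives $R_n\ge v_n(d)/C$, which is false for large $t$.

Exchanging a $u_i$ that satisfies (15) for $\psi_t$ produces a new basis and increases $D$ by at most

$$(dt-l_i)_++2\log(2m).\tag{16}$$

Start with $\chi_1,\dots,\chi_m$ and make one exchange at each of the levels $t=N^2,(N+1)^2,\dots$. Take $N$ so large that the claim applies and $N^2\ge d(N+1)^2$. From the first exchange on, call the most recently inserted function the *leader* and the other $m-1$ functions the *reserve*. Call a later exchange *costly* if it removes a function of level below $dt$. By the choice of $N$, a costly exchange never removes the leader. There are infinitely many costly exchanges, since otherwise (16) would give $D\le Ct^{1/2}$, contrary to (14).

At the $k$-th costly exchange, let $z_k$ be the level removed and $\sigma_k$ the level of the former leader. The level inserted is $(\sigma_k^{1/2}+1)^2=(1+o(1))\sigma_k$. Set

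$$S_k=\sigma_1+\dots+\sigma_k,\qquad Z_k=z_1+\dots+z_k.$$

Let $V_k$ be the sum of the levels in the basis just before costly exchange number $k+1$. At most $\sigma_{k+1}^{1/2}$ exchanges have been made by then. So (14) and (16) give

$$\alpha V_k\le dS_k-Z_k+o(S_{k+1}).\tag{17}$$

Next we show that, for $k\ge m$,

$$V_k+Z_k\ge S_{k+1},\qquad Z_k\ge S_{k-m+1}.\tag{18}$$

Each exchange after the first either leaves the reserve unchanged or replaces one of its members by the former leader, which has a higher level. Thus the sum of the reserve levels never decreases, and it grows by $\sigma_i-z_i$ at the $i$-th costly exchange. Adding the level $\sigma_{k+1}$ of the leader gives the first inequality.

For the second, fix $i\le k-m+1$. The number of reserve levels that are at least $\sigma_i$ never decreases and never exceeds $m-1$. It grows by one at each costly exchange with number $i'\ge i$ and $z_{i'}<\sigma_i$. Hence at most $m-1$ of $z_i,\dots,z_k$ are below $\sigma_i$. The $(k-i-m+2)$-th largest of $z_1,\dots,z_k$ is therefore at least $\sigma_i$. Summing over $i=1,\dots,k-m+1$ completes the proof of (18).

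Since $\alpha V_k+Z_k=\alpha(V_k+Z_k)+\beta Z_k$, relations (17) and (18) yield

$$dS_k\ge(\alpha-o(1))S_{k+1}+\beta S_{k-m+1}.$$

We finish with a standard argument for delay difference inequalities; compare Erbe and Zhang (1989). The number $\bar q=\limsup S_{k+1}/S_k$ is at least one, and it is finite because $\alpha>0$. Moreover $\liminf S_{k-m+1}/S_k\ge\bar q^{\,1-m}$. Divide by $S_k$ and pass to a subsequence along which $S_{k+1}/S_k\to\bar q$. This gives $d\ge\alpha\bar q+\beta\bar q^{\,1-m}\ge d_*$. □

**Proof of Theorem 2.** Now $\alpha=0$ and $\beta=1$.

(a) Suppose $R_n=O(\varepsilon_n^2v_n(1))$ and $\sum\varepsilon_n/n<\infty$. By monotonicity, $\sum_t\varepsilon_{n_t}<\infty$. By (7), the $\eta_t$ are summable from some index on. Then (8) gives $\liminf Q_t>0$. This contradicts (6).

Conversely, let $\sum\varepsilon_n/n=\infty$. Put

$$\lambda(t)=\min\big(1/4,\ \varepsilon_{\lceil\exp(2(1+\rho)t)\rceil}\big).$$

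Then $\int_0^\infty\lambda=\infty$. So $W(t)=\exp(-\int_0^t\lambda)$ is the survival function of a probability measure $\mu$ with density $\lambda W$. For $s=(\log n)/(1+\rho)$ we have $W(t)/W(s)\le e^{(s-t)_+/4}$, and $\lambda(t)\le\varepsilon_n$ for $t\ge s/2$. The right side of (3) is therefore at most $C(e^{-s/8}+\varepsilon_n)$. This is $O(\varepsilon_n)$ because $\log\varepsilon_n=o(\log n)$.

(b) It is enough to construct $g$ for $m=2$, since zero components can be added. Choose the levels recursively, with $t_{k-1}>t_{k-2}+1$ so large that $A_n\ge e^{t_{k-2}+2k}$ for all $n\ge e^{\rho t_{k-1}}$. For $e^{\rho t_{k-1}}\le n<e^{\rho t_k}$, inequality (2) gives $R_n(g)\le C(A_n+1)/n$. The last assertion is Proposition 1 with $\alpha=0$. □
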